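# Clausal Abstraction with Circuit Refinements Simulates LQU⁺-Resolution and IR-calc, but Not IRM-calc

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clausal abstraction decides a quantified Boolean formula (QBF) level by level, and the levels only exchange information about which clauses are satisfied. Its basic proof calculus is equivalent to level-ordered Q-resolution, one of the weakest QBF proof systems. We show that this weakness can be removed without giving up the level order. We replace sets of clause indices by monotone circuits and generalize Tentrup's strengthening rule to derived clauses. The resulting calculus has no expansion rule, yet it p-simulates both LQU⁺-resolution and IR-calc. By splitting quantifier blocks and inserting empty levels, it p-simulates every variable-by-variable clausal abstraction whose refinements are monotone circuits justified in extended resolution, and the converse holds as well. Lastly, we prove an unconditional exponential lower bound for monotone circuit refinements, however they are justified. The hard formulas have five quantifier blocks and short IRM-calc refutations.

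## 1 Introduction

QBF solving has no single dominant method. Search-based solvers learn clauses by variants of Q-resolution, and expansion-based solvers instantiate universal variables [17]. The two families of proof systems behind them are incomparable [8]. A third method, clausal abstraction [18, 23], runs one SAT solver per quantifier level in a counterexample guided abstraction refinement (CEGAR) loop. When the inner levels fail, they return a set of clauses, one of which has to be satisfied further out.

Clausal abstraction is very successful in competitions, but its proof theory suggests that it is weak. Tentrup [25] modeled it by the calculus ∀Red+Res and proved this calculus equivalent to level-ordered Q-resolution. He added an expansion rule and a strengthening rule, and argued that the combination still does not simulate Q-resolution. He regarded strengthening as a step towards overcoming the level order and left a stronger version of it to future work. This raises a basic question: how strong can a calculus be if it treats one level at a time and only communicates about satisfied clauses?

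In this paper, we answer the question for refinements that are monotone circuits. We introduce the calculus Res+Join, whose characteristic rule merges alternative derivations of a clause into one. Using only the original quantifier blocks, Res+Join p-simulates LQU⁺-resolution, which combines long-distance and universal resolution. It also p-simulates the expansion calculus IR-calc and all calculi of [25]. If blocks are split into single variables, it further p-simulates OBDD proofs in prefix order and cutting planes with unary coefficients, both with universal reduction. Previously, the natural systems known to simulate both LQU⁺-resolution and IR-calc were, to our knowledge, extended QBF Frege and its strengthenings [12]. Superpolynomial lower bounds for those systems would require a breakthrough [7].

We then characterize the new calculus. With split blocks and empty levels, it is p-equivalent to the system that admits *any* monotone circuit as a refinement after each variable, as long as every step is proved in extended resolution. No further refinement rule of this kind can therefore give a superpolynomial gain.

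Finally, we determine limits of the method. There are formulas with short IRM-calc refutations on which the refinement at one level is forced to compute the clique function. This gives an exponential lower bound, regardless of how refinements are found or checked. We also show that refinements of bounded depth cannot even simulate Q-resolution.

## 2 Preliminaries

### 2.1 Quantified Boolean Formulas

Throughout, $\Phi=Q_1X_1\dots Q_nX_n.\,\bigwedge_{i\in[m]}C_i$ is a closed prenex formula with non-tautological clauses. Clauses are sets of literals, and derived clauses may be tautological. The variables in $X_k$ have *level* $k$. We write $[x=c]$ for the literal that is true when $x$ has value $c$, and $[x\ne c]$ for its complement.

By default, the blocks $X_k$ are maximal, so the quantifiers alternate. A *leveling* of $\Phi$ is a prefix obtained by splitting each block into consecutive parts, in any order, and inserting empty blocks. Once a leveling is fixed, all notation refers to it.

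As in [25], $\mathit{lit}(i,k)$ and $\mathit{lit}(i,{>}k)$ are the literals of $C_i$ at level $k$ and after level $k$. *Cut $k$* is the position directly after level $k$, for $0\le k\le n$. For $P\subseteq[m]$ and an assignment $\alpha$ of $X_k$, let

$$\Phi^k[P]=Q_{k+1}X_{k+1}\dots Q_nX_n.\bigwedge_{i\in P}\mathit{lit}(i,{>}k),\qquad P|\alpha=\{i\in P\mid \alpha\text{ falsifies }\mathit{lit}(i,k)\}.$$

Instantiating $\Phi^{k-1}[P]$ by $\alpha$ gives $\Phi^k[P|\alpha]$.

### 2.2 Circuits

All circuits are monotone. Their inputs are the *selectors* $p_1,\dots,p_m$, which also count as gates. Every other gate is an AND or an OR of any number of *children*. The empty AND is $1$ and the empty OR is $0$. One gate other than a selector is the output $\mathrm{out}(R)$. Size is the number of gates and wires. By $R(P)$ we denote the output value when exactly the selectors $p_i$ with $i\in P$ are true.

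We also use gates as propositional variables. The set $\mathrm{Horn}(R)$ contains the clause $\{\overline{h_1},\dots,\overline{h_r},h\}$ for each AND gate $h$ with children $h_1,\dots,h_r$, and the clause $\{\overline{h_j},h\}$ for each child $h_j$ of an OR gate $h$.

### 2.3 Proof Systems

One system *p-simulates* another if, given a formula and a refutation in the second, a refutation in the first can be computed in polynomial time.

*LQU⁺-resolution* [4] starts from the clauses of the matrix. We write a merged literal $u^*$ as the pair $u,\overline u$. Reduction removes literals of a universal variable from a clause that has no existential literal of a higher level. Resolution derives $D_1\cup D_2$ from $D_1\cup\{x\}$ and $D_2\cup\{\overline x\}$, where the variable $x$ does not occur in $D_1\cup D_2$. It requires that every literal $l\in D_1$ with $\overline l\in D_2$ is universal and has a higher level than $x$. Q-resolution, QU-resolution, and long-distance Q-resolution are special cases.

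*IR-calc* [8] works with existential literals $l^\tau$. The annotation $\tau$ is a partial assignment to the universal variables before $l$. An axiom is the existential part of a clause $C_i$, annotated by the partial assignment $\tau_i$ that falsifies exactly its universal literals. Resolution requires pivots with equal annotations. Instantiation $\mathrm{inst}(\sigma,C)$ replaces every annotation $\tau$ by $\tau\circ\sigma$, which extends $\tau$ by the values of $\sigma$ outside $\mathrm{dom}(\tau)$. Annotations are always truncated to the variables before their literal. IR-calc p-simulates Q-resolution and the calculus ∀Exp+Res of [19].

*IRM-calc* [8] also allows the value $*$ in annotations. It resolves $C\cup\{x^{\tau\cup\xi}\}$ and $C'\cup\{\overline x^{\tau\cup\sigma}\}$ to $\mathrm{inst}(\sigma,C)\cup\mathrm{inst}(\xi,C')$ if $\tau,\xi,\sigma$ have disjoint domains and $\tau$ contains no $*$. It can merge two copies of a literal whose annotations have the same domain, writing $*$ wherever they differ.

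In a *prefix-ordered OBDD refutation* (cf. [3, 21]), the lines are OBDDs over one variable order that respects the prefix. A line is a clause of the matrix, or is implied by two earlier lines, or is a reduct $L[u=b]$ of an earlier line $L$. In the last case, $u$ is universal and $L$ depends on no existential variable after $u$. The final line is $0$.

Table 1 summarizes the relations proved in this paper.

| System | Relation of Res+Join to it | Levels used | Reference |
|---|---|---|---|
| LQU⁺-resolution | p-simulates | original blocks | Theorem 2 |
| IR-calc | p-simulates | original blocks | Theorem 3 |
| ∀Red+∀Exp+Res with strengthening | p-simulates | original blocks | Theorem 4 |
| prefix-ordered OBDD refutations | p-simulates | single variables | Theorem 5 |
| verified certificates | p-equivalent | any leveling | Theorem 6 |
| IRM-calc | incomparable | any leveling | Corollary 1 |

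**Table 1.** Overview of the results.

## 3 Proof Calculi

### 3.1 A Proof System for Circuit Refinements

If $\Phi^k[P]$ is false, it stays false when $P$ grows. A refinement at cut $k$ describes some of these losing sets, so it is naturally a monotone function of the selectors. We first say what a sequence of refinements has to achieve, without fixing any rules.

**Definition 1.** A *certificate* for a leveling of $\Phi$ is a sequence of monotone functions $R^0,\dots,R^n$ with $R^0([m])=1$ and $R^n(\emptyset)=0$ such that, whenever $R^{k-1}(P)=1$,

- if $Q_k=\exists$, then $R^k(P|\alpha)=1$ for every assignment $\alpha$ of $X_k$, and
- if $Q_k=\forall$, then $R^k(P|\alpha)=1$ for some assignment $\alpha$ of $X_k$.

The formula $\Phi^n[P]$ is false exactly if $P\neq\emptyset$. Downward induction on $k$ therefore gives

$$R^k(P)=1\quad\Longrightarrow\quad\Phi^k[P]\text{ is false.}\tag{1}$$

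The conditions for consecutive levels with the same quantifier compose, and an empty level leaves $P$ unchanged. Hence, a certificate for any leveling contains a certificate for the maximal blocks as a subsequence.

In ∀Red+Res, the refinement at a cut is a collection of index sets, that is, an OR of ANDs of selectors. Our calculus derives arbitrary circuits. A *step at level $k$* passes from a circuit $R$ at cut $k$ to a circuit $S$ at cut $k-1$. Its lines have the form $g\triangleright D$, where $g$ is a gate of $S$ and the *label* $D$ is a clause over $X_k$ and the gates of $R$. Intuitively, $g$ says which combinations of clauses suffice to derive $D$. Two clauses *clash* if one contains a literal over $X_k$ and the other contains its complement. The rules are given in Fig. 1.

$$
\begin{array}{ll}
\dfrac{}{p_i\triangleright \mathit{lit}(i,k)\cup\{p_i\}}\ \text{init} & i\in[m]\\[3ex]
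\dfrac{}{g\triangleright D}\ \text{horn} & D\in\mathrm{Horn}(R)\\[3ex]
\dfrac{g\triangleright D}{g\triangleright D\cup D'}\ \text{weak} & \\[3ex]
\dfrac{g\triangleright D_1\cup\{l\}\qquad g\triangleright D_2\cup\{\overline l\}}{g\triangleright D_1\cup D_2}\ \text{res}\quad & \text{if }Q_k=\forall\text{, then }D_1,D_2\text{ do not clash}\\[3ex]
\dfrac{g'\triangleright D}{g\triangleright D}\ \text{and} & g\text{ is an AND gate with child }g'\\[3ex]
\dfrac{g_1\triangleright D_1\quad\cdots\quad g_r\triangleright D_r}{g\triangleright D_1\cup\dots\cup D_r}\ \text{join} & g\text{ is the OR gate of }g_1,\dots,g_r,\ r\ge0
\end{array}
$$

**Fig. 1.** The rules for a step at level $k$.

**Definition 2.** A step from $R$ to $S$ must end in a line $\mathrm{out}(S)\triangleright U\cup\{\mathrm{out}(R)\}$, where $U$ is a set of literals over $X_k$ that is empty if $Q_k=\exists$. A *Res+Join refutation* consists of a leveling, circuits $R^n,\dots,R^0$ with $R^n(\emptyset)=0$ and $R^0([m])=1$, and a step from $R^k$ to $R^{k-1}$ at every level $k$. Its size is its total length.

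Dropping $U$ is universal reduction. A step sees the matrix only through the clauses $\mathit{lit}(i,k)$, and it sees the inner levels only through $R$.

*Join rule.* Strengthening [25] lets a matrix clause stand in for another whose inner part it subsumes. The join rule permits such alternatives for derived clauses as well. At a universal level, the alternatives may contain complementary literals, since only one of them is needed at a time. This is in the spirit of the stronger rule suggested in [25].

*Derived rules.* We use (weak) and (and) tacitly, and we note that a gate $0$ has every label. The following operations take polynomially many lines.

- *Moving.* If $h$ is a child of an OR gate $h'$ of $R$, then $g\triangleright D\cup\{h\}$ yields $g\triangleright D\cup\{h'\}$.
- *Combining.* If $h$ is an AND gate of $R$ with children $h_j$, then the lines $g\triangleright D_j\cup\{h_j\}$ yield $g\triangleright\bigcup_jD_j\cup\{h\}$. At a universal level, this requires that $D_j$ and $D_{j'}$ do not clash for $j\ne j'$.
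- *Copying.* Let $E$ contain no complementary literals over $X_k$. Suppose that the same circuit is applied to gates $g_1,\dots,g_r$ in $S$ and to gates $h_1,\dots,h_r$ in $R$. Then the lines $g_j\triangleright E\cup\{h_j\}$ yield $g\triangleright E\cup\{h\}$ for all corresponding gates $g,h$.

The first two are resolutions with Horn clauses. The third follows from them and (join) by induction on the circuit.

**Example 1.** The equality formula has the prefix $\exists x_1\dots x_r\,\forall u_1\dots u_r\,\exists t_1\dots t_r$ and the clauses $(x_i\lor u_i\lor\overline{t_i})$, $(\overline{x_i}\lor\overline{u_i}\lor\overline{t_i})$, and $(t_1\lor\dots\lor t_r)$. It is exponentially hard for QU-resolution [6]. Call the selectors $p_i$, $p_i'$, and $p_0$, and let $h_i=p_i\lor p_i'$. We take the OR $o$ of all selectors as $R^3$, the circuit $p_0\land h_1\land\dots\land h_r$ as $R^2$ and $R^1$, and the AND of all selectors as $R^0$.

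At level 3, joining gives $h_i\triangleright\{\overline{t_i},o\}$, and we resolve these labels with $\{t_1,\dots,t_r,o\}$. At level 2, joining gives $h_i\triangleright\{u_i,\overline{u_i},h_i\}$. Labels for different $i$ do not clash, so they can be combined. At level 1, we resolve $\{x_i,h_i\}$ with $\{\overline{x_i},h_i\}$ and combine the results.

**Theorem 1.** *The circuits of a Res+Join refutation form a certificate, so the calculus is sound. Moreover, the universal player has a winning strategy whose move at each level is computable in polynomial time from the refutation and the set of clauses not yet satisfied.*

*Proof.* Fix a step from $R$ to $S$ at level $k$ and a set $P$. Call a clause *valid* if, for every assignment $\alpha$ of $X_k$, it is true under $\alpha$ and the values of the gates of $R$ on $P|\alpha$. A *witness* for $D$ is a valid subclause of $D$ that, if $Q_k=\forall$, has no complementary literals over $X_k$. By induction, we compute a witness for each line $g\triangleright D$ whose gate $g$ is true on $P$.

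For (init), we have $i\in P$, so either $\alpha$ satisfies $\mathit{lit}(i,k)$ or $i\in P|\alpha$. Horn clauses are valid. For (weak) and (and), keep the witness. For (join), take the witness of a true child. For (res), if one of the two witnesses lacks its pivot literal, take that one. Otherwise take their resolvent, which is a witness by the side condition.

Now let $S(P)=1$. If $Q_k=\exists$, the last witness is $\{\mathrm{out}(R)\}$, so $R(P|\alpha)=1$ for all $\alpha$. If $Q_k=\forall$, choose $\alpha$ to falsify the $X_k$-literals of the last witness. Then $R(P|\alpha)=1$.

By making these moves, the universal player maintains $R^k(P)=1$ for the set $P$ of clauses not yet satisfied. As $R^n(\emptyset)=0$, some clause ends up false. ∎

*Comparison to resolution calculi.* The next theorem shows that the level order does not prevent the simulation of unordered proofs. It also implies that Res+Join is refutationally complete. We read a monotone interpolant off the given proof at every cut, in the manner of [20, 22], and derive each one from the next.

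**Theorem 2.** *Res+Join p-simulates LQU⁺-resolution, using only the original blocks.*

*Proof.* Call a line $C$ of the given refutation *$k$-closed* if it has no existential literal after level $k$. The circuit $R^k$ has a gate $g_k(C)$ for every line.

- If $C$ is the axiom $C_i$, then $g_k(C)=p_i$.
- If $C$ is the resolvent of $D_1$ and $D_2$ on a pivot of level $\ell$, then $g_k(C)$ is $g_k(D_1)\land g_k(D_2)$ if $\ell>k$, and $g_k(D_1)\lor g_k(D_2)$ otherwise.
- If $C$ is obtained from $D$ by reduction, then $g_k(C)$ is $0$ if $D$ is $k$-closed, and the unary OR of $g_k(D)$ otherwise.

The output $o_k$ is the OR of the gates of all $k$-closed lines.

There is no constant $1$, so $R^n(\emptyset)=0$. On input $[m]$, induction shows for every line $C$ that $g_0(C)$ or $o_0$ is true. The empty clause is $0$-closed, so $R^0([m])=1$.

Let $C^{=k}$ be the set of literals of $C$ at level $k$. In the step at level $k$, we derive by induction

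$$g_{k-1}(C)\ \triangleright\ C^{=k}\cup\{g_k(C),o_k\}.$$

Axioms follow from (init). For a resolvent there are three cases.

- If $\ell<k$, the gates of $C$ at both cuts are ORs. Move to $g_k(C)$ and join.
- If $\ell=k$, then $g_{k-1}(C)$ is an AND and $g_k(C)$ is an OR. Move to $g_k(C)$ and resolve on the pivot.
- If $\ell>k$, both gates are ANDs. Combine the two labels.

In the last two cases there is no clash, since LQU⁺-resolution only permits complementary literals of a level higher than $\ell$.

Let $C$ be obtained from $D$ by reduction. If $D$ is $(k-1)$-closed, then $g_{k-1}(C)=0$ and we are done. Otherwise, the reduced variable has a level higher than $k$, so $C^{=k}=D^{=k}$. The gate $g_k(D)$ is a child of $g_k(C)$ or of $o_k$, so we move and join.

Every $(k-1)$-closed line $C$ is $k$-closed, which gives $g_{k-1}(C)\triangleright C^{=k}\cup\{o_k\}$. For such a line, $C^{=k}$ is empty if $Q_k=\exists$. Joining these lines completes the step. ∎

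### 3.2 Expansion

A clause of IR-calc can mix literals that belong to different outer universal moves, and a refinement does not see those moves. We therefore split each clause according to its outer annotations and give each part its own gate. This works because axioms have only one part and no rule ever divides a part.

**Theorem 3.** *Res+Join p-simulates IR-calc, using only the original blocks.*

*Proof.* At cut $k$, a literal is *inner* if its level is higher than $k$. Its *type* is the restriction of its annotation to the levels $\le k+1$. A type is *live* for a line $C$ if $C$ has an inner literal of that type. The circuit $R^k$ has the following gates.

- If $C$ is the axiom for $C_i$, there is one gate $g_k(C,\tau_i|_{\le k+1})$, the unary OR of $p_i$. All inner literals of $C$ have this type.
- If $C=\mathrm{inst}(\sigma,D)$, there is a gate $g_k(C,\tau')$ for each $\tau'$ that is live for $C$. It is the OR of all $g_k(D,\tau)$ such that $\tau$ is live for $D$ and $(\tau\circ\sigma)|_{\le k+1}=\tau'$.
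- If $C$ is the resolvent of $D_1$ and $D_2$, there is a gate $g_k(C,\tau)$ for each $\tau$ that is live for a premise. If the pivot is inner and has type $\tau$, this gate is $g_k(D_1,\tau)\land g_k(D_2,\tau)$. Otherwise, it is the OR of those $g_k(D_j,\tau)$ for which $\tau$ is live for $D_j$.

Call $g_k(C,\tau)$ *live* if $\tau$ is live for $C$, and *dead* otherwise. The output $o_k$ is the OR of all dead gates. These circuits have polynomial size.

*Boundary conditions.* There is no constant $1$, so $R^n(\emptyset)=0$. Suppose that $o_0$ is false on $[m]$, so that every true gate $g_0(C,\tau)$ is live. We claim that every line has a true gate. This is clear for axioms and is preserved by instantiation. For a resolvent, take a true gate of each premise. If both have the type of the pivot, their AND is true. Otherwise, one of them is a child of an OR gate of the resolvent. This proves the claim. The empty clause has no live gate, a contradiction. Hence $R^0([m])=1$.

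*Universal level $k$.* Level $k+1$ is existential or absent. Inner literals and types are thus the same at cuts $k-1$ and $k$, and $R^{k-1}$ is a copy of $R^k$. Let $U_\tau$ be the set of $X_k$-literals falsified by $\tau$. We derive

$$g_{k-1}(C,\tau)\ \triangleright\ U_\tau\cup\{g_k(C,\tau)\}.$$

For an axiom, $U_\tau=\mathit{lit}(i,k)$. The type of any other OR gate extends the types of its children, so we move and join. The children of an AND gate have the same type, so their labels do not clash and we combine. Moving the dead gates to $o_k$ and joining completes the step.

*Existential level $k$.* We derive $g_{k-1}(C,\tau)\triangleright L(C,\tau)$, where

$$L(C,\tau)=\{l\mid l^\tau\in C\text{ has level }k\}\ \cup\ \{g_k(C,\rho)\text{ live}\mid \rho|_{\le k}=\tau\}\ \cup\ \{o_k\}.$$

Whenever a dead gate of $R^k$ appears in a label, we move it to $o_k$.

For an axiom, apply (init) and move $p_i$ to the gate of the axiom.

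Let $C=\mathrm{inst}(\sigma,D)$, and let $g_{k-1}(D,\tau)$ be a child of $g_{k-1}(C,\tau')$. Each literal $l^\tau$ of level $k$ becomes $l^{\tau'}$. Each gate $g_k(D,\rho)$ in $L(D,\tau)$ is a child of a gate $g_k(C,\rho')$ with $\rho'|_{\le k}=\tau'$. So we move and join.

Let $C$ be the resolvent of $D_1$ and $D_2$. There are three cases.

- The gate $g_{k-1}(C,\tau)$ is an OR. Then the pivot is not an inner literal of type $\tau$ at cut $k-1$. All literals $l^\tau$ of level $k$ survive, and all gates $g_k(C,\rho)$ with $\rho|_{\le k}=\tau$ are ORs. Move and join.
- The gate is an AND and the pivot has level $k$. All gates $g_k(C,\rho)$ are ORs. Move to them and resolve the two labels on the pivot.
- The gate is an AND and the pivot has a level higher than $k$. Let $\rho^*$ be its type at cut $k$, so $\rho^*|_{\le k}=\tau$. Combine $g_k(D_1,\rho^*)$ and $g_k(D_2,\rho^*)$ into $g_k(C,\rho^*)$. Move every other $g_k(D_j,\rho)$ to $g_k(C,\rho)$.

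If $g_{k-1}(C,\tau)$ is dead, then $L(C,\tau)=\{o_k\}$. Joining these lines gives $o_{k-1}\triangleright\{o_k\}$. ∎

*Comparison to the unified CEGAR calculus.* We recall the strongest calculus of [25]. Its objects $P^k$ are sets of indices, with $\mathit{lit}(P^k)=\bigcup_{i\in P}\mathit{lit}(i,k)$. It has five rules.

- The axiom gives $\{i\}^k$ if $\mathit{lit}(i,{>}k)=\emptyset$.
- At a universal level, reduction turns $P^k$ into $P^{k-1}$ if $\mathit{lit}(P^k)$ is not tautological.
- At an existential level, a resolution refutation of the clauses $\mathit{lit}(P_j^k)$ gives $(\bigcup_jP_j)^{k-1}$.
- At an existential level, a ∀Exp+Res refutation of $\Phi^{k-1}[P]$ gives $P^{k-1}$.
- At an existential level, strengthening turns $(P\cup\{i\})^k$ into $(P\cup\{a\})^k$ and objects $\{\overline a,j\}^k$ with $\mathit{lit}(j,{>}k)\subseteq\mathit{lit}(i,{>}k)$. The variable $a$ is fresh. Its literals count as part of $\mathit{lit}(\cdot)$ and are dropped from the conclusion of the resolution rule.

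**Theorem 4.** *Res+Join p-simulates ∀Red+∀Exp+Res with strengthening, using only the original blocks.*

*Proof.* Let $R^k$ contain, for each $i$, the OR gate $s_i^k$ of all $p_j$ with $\mathit{lit}(j,{>}k)\subseteq\mathit{lit}(i,{>}k)$. Moving and joining give

$$s_j^{k-1}\triangleright\mathit{lit}(j,k)\cup\{s_i^k\}\qquad\text{whenever }\mathit{lit}(j,{>}k)\subseteq\mathit{lit}(i,{>}k).\tag{2}$$

For $j=i$, this has the form of (init). So steps remain derivable when the selectors are replaced by these gates. The output $o_k$ is the OR of

1. the gates $s_i^k$ with $\mathit{lit}(i,{>}k)=\emptyset$,
2. for each ∀Exp+Res refutation of some $\Phi^{k'}[P]$ with $k'\le k$ in the given proof, the circuit at cut $k$ from Theorem 3, applied to the gates $s_i^k$, and
3. a gate $\bigwedge_{i\in P}s_i^k$ for each $P^k$ derived by reduction or resolution.

Let $P^k$ be an object not produced by strengthening. Setting the gates $s_i^k$ with $i\in P$ to true forces $o_k$ to be true. Following the forced gates gives a short derivation of $K_P=\{\overline{s_i^k}\mid i\in P\}\cup\{o_k\}$ from $\mathrm{Horn}(R^k)$. In particular, $R^0([m])=1$. Clearly $R^n(\emptyset)=0$.

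It remains to label the children of $o_{k-1}$. The first kind is handled by (2), and the second by Theorem 3. Let $G$ be a gate of the third kind. For a reduction, resolving $K_P$ with the lines (2) gives $G\triangleright\mathit{lit}(P^k)\cup\{o_k\}$ without a clash.

For a resolution rule, we first translate the fresh variables. If $a$ replaces the index $i$ in an object without negative fresh literals, translate $a$ to $\overline{s_i^k}$. If the object contains a negative fresh literal $\overline{a'}$, translate $a$ in the same way as $a'$. Each translated premise $E$ then falls into one of three cases.

- It arises from an unstrengthened object $P^k$ by replacing indices. Resolving $K_P$ with (2) for the remaining indices gives $G\triangleright E\cup\{o_k\}$.
- It comes from an object $\{\overline a,j\}^k$. Then $E$ is a label in (2), by transitivity of inclusion.
- It contains the translations of both $\overline{a'}$ and $a$, and is tautological.

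Substituting literals for variables and discarding tautologies preserves resolution refutations, up to weakening. So we obtain $G\triangleright\{o_k\}$. A final join completes the step. ∎

### 3.3 Finer Levels and Further Refinements

So far, we have kept the blocks of the input. With one variable per level, the calculus also captures reasoning that goes beyond resolution.

**Theorem 5.** *Res+Join p-simulates prefix-ordered OBDD refutations. In particular, it p-simulates cutting planes with universal reduction [10] when coefficients are written in unary.*

*Proof.* Let $x_1,\dots,x_n$ be the variable order, and give each variable its own level. For every line $L$ and every function $w$ obtained from $L$ by assigning $x_1,\dots,x_k$, the circuit $R^k$ has a gate $g_k(L,w)$. There are at most $|L|$ such functions. If $w$ is the constant $1$, the gate is $1$. Otherwise, it is defined as follows.

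- If $L$ is the clause $C_i$, the gate is $p_i$.
- If $L$ is inferred from $L_1$ and $L_2$, the gate is the OR of $g_k(L_1,w_1)\land g_k(L_2,w_2)$ over all pairs with $w_1\land w_2\models w$. This condition can be tested in polynomial time on OBDDs.
- If $L=L'[x_a=b]$ is a reduct, the gate is $0$ for $k\ge a-1$. For $k<a-1$, it is the OR of all $g_k(L',w')$ with $w'[x_a=b]=w$.

The output $o_k$ is the OR of all $g_k(L,w)$ such that $w\ne1$ and $w$ depends on no existential variable.

At cut $n$, every $w$ is constant, and induction shows that each $g_n(L,0)$ is false on $\emptyset$. On input $[m]$, induction shows for every line that $g_0(L,L)$ or $o_0$ is true. For a reduct $L\neq1$ with $a=1$, this uses that $g_0(L',L')$ is a child of $o_0$. The last line is $0$, so both boundary conditions hold.

Write $w_c$ for $w[x_k=c]$. For $c\in\{0,1\}$, we derive

$$g_{k-1}(L,w)\ \triangleright\ \{[x_k\ne c],\,g_k(L,w_c),\,o_k\}.$$

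If $w_c=1$, this follows from (horn), so let $w_c\neq1$. For a clause, we have $\mathit{lit}(i,k)\subseteq\{[x_k\ne c]\}$ and use (init). For an inference, entailment is preserved by setting $x_k=c$, so we combine, move, and join. For a reduct, the gate on the left is $0$ unless $k\le a-1$. In that case, each child $g_{k-1}(L',w')$ has $w'_c[x_a=b]=w_c$ and hence $w'_c\ne1$. The gate $g_k(L',w'_c)$ is then a child of $g_k(L,w_c)$ if $k<a-1$, and of $o_k$ if $k=a-1$. We move and join.

Consider a child $g_{k-1}(L,w)$ of $o_{k-1}$. If $x_k$ is universal, choose $c$ with $w_c\ne1$ and move to obtain the label $\{[x_k\ne c],o_k\}$. If $x_k$ is existential, then $w_0=w_1\ne1$. We obtain this label for both values of $c$ and resolve. Joining completes the step.

For the second claim, an inequality with unary coefficients has a polynomial-size OBDD in every order, which stores the partial sum [3]. The propositional rules of cutting planes are sound and need at most two premises. ∎

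One could go on adding refinement rules one by one. We show instead that a very general class of such rules is already covered.

An *extended resolution proof of $A\to B$*, for circuits $A$ and $B$, starts from the selectors and introduces further variables, among them the gates of $A$ and $B$. Each is defined, by the usual clauses, as an AND or an OR of literals over earlier variables. The proof derives $\{\overline{\mathrm{out}(A)},\mathrm{out}(B)\}$ from the definitions by resolution and weakening.

For a level with a single variable $x$, let $R[c]$ be a copy of $R$ in which $p_i$ is replaced by $0$ if $C_i$ contains $[x=c]$. Thus $R[c](P)=R(P|\,x{=}c)$. Let $\widehat R$ be $R[0]\land R[1]$ if the level is existential, and $R[0]\lor R[1]$ if it is universal. For an empty level, let $\widehat R=R$.

**Definition 3.** A *verified certificate* consists of a leveling with at most one variable per level, a certificate given by circuits, and an extended resolution proof of $R^{k-1}\to\widehat{R^k}$ for every level $k$.

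These proofs may use arbitrary non-monotone definitions, which Res+Join lacks. We eliminate them by Berkowitz's pseudo-complements [5], following their use in the monotone sequent calculus [2].

**Lemma 1.** *From an extended resolution proof of $A\to B$, one can compute in polynomial time a sequence of steps at empty levels that leads from $B$ to $A$.*

*Proof.* We write $A$ and $B$ also for the output gates. Let $W$ be one circuit that contains $A$, $B$, and all gates introduced below. Copying gives a step from $B$ to $W$ with output $B$, and a step from $W$ with output $A$ to $A$. All other steps lead from $W$ to $W$ and only change the output. A derivation of $g\triangleright\{h\}$ changes it from $h$ to $g$. Copying provides $h\triangleright\{h\}$ for every gate, and there are no clashes.

*Thresholds.* For $0\le j\le m$ and $0\le t\le m+1$, define $\theta(j,0)=1$ and, for $t\ge1$,

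$$\theta(0,t)=0,\qquad\theta(j,t)=\theta(j-1,t)\lor(\theta(j-1,t-1)\land p_j).$$

Let $\theta_i(j,t)$ be a copy with $p_i$ replaced by $0$, and write $\Theta_t=\theta(m,t)$. For $0\le t\le m$, we can derive

$$\Theta_t\triangleright\{p_i,\theta_i(m,t)\},\qquad\theta_i(m,t)\triangleright\{\overline{p_i},\Theta_{t+1}\},\qquad\Theta_{m+1}\triangleright\emptyset.\tag{3}$$

The first line follows by copying with $E=\{p_i\}$.

For the second, derive $\theta_i(j,t)\triangleright\{\overline{p_i},\theta(j,t+1)\}$ by induction on $j\ge i$. If $t=0$, the label follows from $\mathrm{Horn}(W)$ alone. If $j=i$ and $t\ge1$, the first child has the label $\{\theta(i-1,t)\}$ by copying, and the Horn clauses turn this into the required label. The second child has a conjunct $0$. If $j>i$, combine, move, and join along the recurrence.

For the third, derive $\theta(j,t)\triangleright\emptyset$ for all $t>j$ by induction on $j$.

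*Literals as gates.* Fix $t\le m$. Let $z_1,\dots,z_e$ be the variables of the given proof in order, where $z_i=p_i$ for $i\le m$. We assign a gate $\langle l\rangle$ to every literal $l$. Put $\langle p_i\rangle=p_i$ and $\langle\overline{p_i}\rangle=\theta_i(m,t)$. By De Morgan's laws, each definition has the form $l\leftrightarrow l_1\land\dots\land l_r$, where $l$ is a literal of the new variable. Put

$$\langle l\rangle=\bigwedge_a\langle l_a\rangle,\qquad\langle\overline l\rangle=\bigvee_a\langle\overline{l_a}\rangle.$$

Since $A$ and $B$ are monotone, we can take $\langle h\rangle=h$ for their gates. Let

$$I_0=\Theta_{t+1},\qquad I_j=I_{j-1}\lor(\langle z_j\rangle\land\langle\overline{z_j}\rangle).$$

For $i\le j$, the following clause is derivable from $\mathrm{Horn}(W)$:

$$\{\neg\langle z_i\rangle,\ \neg\langle\overline{z_i}\rangle,\ I_j\}.\tag{4}$$

*Claim 1: $I_j\triangleright\{I_{j-1}\}$.* It suffices to derive this label for $\langle z_j\rangle\land\langle\overline{z_j}\rangle$. If $j\le m$, use the second line of (3). Otherwise, this gate has the labels $\{\langle l_a\rangle\}$ for all $a$, and also the label $\{\langle\overline{l_1}\rangle,\dots,\langle\overline{l_r}\rangle\}$. Resolve them with the clauses (4) for $I_{j-1}$.

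*Claim 2: $A\land\Theta_t\triangleright\{B,I_e\}$.* We derive labels for the gate $A\land\Theta_t$. First, we obtain $\{\langle z_j\rangle,\langle\overline{z_j}\rangle\}$ and the translated defining clauses of $z_j$, by induction on $j$. For $j\le m$, use the first line of (3). For a definition $l\leftrightarrow\bigwedge_al_a$, combining the labels $\{\langle l_a\rangle,\langle\overline{l_a}\rangle\}$ gives $\{\langle\overline{l_1}\rangle,\dots,\langle\overline{l_r}\rangle,\langle l\rangle\}$. Moving then gives $\{\langle\overline l\rangle,\langle l\rangle\}$. Moving in the labels $\{\langle l_a\rangle,\langle\overline{l_a}\rangle\}$ gives $\{\langle l_a\rangle,\langle\overline l\rangle\}$.

Next, for each clause $D$ of the given proof, we derive $\{\langle l\rangle\mid l\in D\}\cup\{I_e\}$. Each resolution becomes two resolutions with a clause (4). The last label is $\{\langle\overline A\rangle,B,I_e\}$. Resolving it with (4) and $\{A\}$ proves the claim.

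*The chain.* Let $Z_t=B\lor(A\land\Theta_t)$ for $t\le m+1$. For the fixed $t$, let $Y_j=B\lor(A\land I_j)$, where $Y_0=Z_{t+1}$. The claims give

$$Z_t\triangleright\{Y_e\},\quad Y_e\triangleright\{Y_{e-1}\},\quad\dots,\quad Y_1\triangleright\{Z_{t+1}\}.$$

These are $e+1$ steps that change the output from $Z_{t+1}$ to $Z_t$. Finally, $Z_{m+1}\triangleright\{B\}$ follows from (3), and $A\triangleright\{Z_0\}$ follows from $\Theta_0=1$. Taking $t=m,\dots,0$ gives a chain from $B$ to $A$ of polynomial total size. ∎

**Theorem 6.** *Res+Join, with arbitrary levelings, is p-equivalent to the system of verified certificates.*

*Proof.* Take a verified certificate and a level with variable $x$. Copying with $E=\{[x\ne c]\}$ gives $\mathrm{out}(R^k[c])\triangleright\{[x\ne c],\mathrm{out}(R^k)\}$ for both $c$. Resolving or joining these lines gives a step from $R^k$ to $\widehat{R^k}$. At every level, Lemma 1 leads from $\widehat{R^k}$ to $R^{k-1}$. This yields a Res+Join refutation.

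Conversely, take a step from $R$ to $S$ at a level with variables $x_1,\dots,x_r$, where $r\ge0$. Replace this level by an empty level, the $r$ single variables, and another empty level. The circuits at the cuts are $S,M^0,\dots,M^r,R$, where $M^j$ has a gate $\mu_j(\lambda)$ for every line $\lambda$ of the step.

- For (init), the gate is $p_i$. For (horn), it is $1$.
- For (weak), (and), and (join), it is the OR of the gates of the premises.
- For (res), it is the OR of these gates if the pivot is among $x_1,\dots,x_j$, and their AND otherwise.

The output is the unary OR of the gate of the last line. For every line $\lambda=(g\triangleright D)$ and $1\le j\le r$, we claim the following implications. All circuits are evaluated on the same selectors, and $[c]$ refers to $x_j$.

- (a) $g\to\mu_0(\lambda)$.
- (b) $\mu_r(\lambda)$ implies the subclause of $D$ formed by the literals over gates of $R$.
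- (c) $\mu_{j-1}(\lambda)\to\mu_j(\lambda)[c]$, if $[x_j=c]\notin D$.
- (d) $\mu_{j-1}(\lambda)\to\mu_j(\lambda)[0]\lor\mu_j(\lambda)[1]$, if the level is universal.

We use induction on the lines. For (a), note that every resolution is an AND in $M^0$. For (b), a resolution on a gate is an AND in $M^r$, and every other inference only adds literals over gates.

For (c), the axioms are immediate. At a resolution on $x_j$, the AND in $M^{j-1}$ becomes an OR in $M^j$, and we use the premise whose pivot literal is $[x_j\ne c]$. At any other inference, the connective is the same in both circuits, and (c) applies to all premises.

For (d), the axioms follow from (c), since matrix clauses are not tautological. If $\mu_j(\lambda)$ is an OR, apply (d) to a true premise. Otherwise, $\lambda$ is a resolvent of clauses that do not clash on $x_j$. If some literal $[x_j=c]$ occurs in neither premise, apply (c) to both. If not, then one premise contains both literals of $x_j$ and the other contains none. Apply (d) to the former, and (c) with both values to the latter.

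Each induction step has a polynomial-size propositional proof from the gate definitions and the earlier implications. So extended resolution proofs of (a)–(d) can be computed in polynomial time. For the last line, (a) gives $S\to M^0$ and (b) gives $M^r\to R$. We get $M^{j-1}\to\widehat{M^j}$ from (c) at an existential level and from (d) at a universal one. ∎

### 3.4 Limits of Clausal Abstraction

The proof of Theorem 3 fails for IRM-calc, because merging can change the annotation of a single literal and thereby divide a part. We show that this failure is inherent. The lower bounds in this section apply to all certificates, verified or not.

**Theorem 7.** *For every power of two $N\geq 4$, there is a false QBF with five quantifier blocks that has size polynomial in $N$ and an IRM-calc refutation of size polynomial in $N$. Every certificate for it, under any leveling, contains a function of monotone circuit size $2^{\Omega(N^{1/4})}$.*

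*Proof.* Let $\mathcal T$ be a set of partial maps from $[r]$ to $\{0,1\}$. For $v\in\{0,1\}^r$, write $T\subseteq v$ if $v$ extends $T$. The formula $\Psi$ has the prefix

$$\exists x_1\dots x_r\ \forall u_1\dots u_r\ \exists(e_T)_{T\in\mathcal T}\ \forall v_1\dots v_r\ \exists t_1\dots t_r\,(y_T)_{T\in\mathcal T}$$

and the following clauses, for $T\in\mathcal T$:

$$
\begin{aligned}
A_{i,b}&=[x_i\ne b]\lor[u_i\ne b]\lor[v_i\ne b]\lor\overline{t_i}&&(i\in[r],\ b\in\{0,1\}),\\
B&=\textstyle\bigvee_it_i\lor\bigvee_Ty_T,\\
K_{T,i}&=[v_i=T(i)]\lor\overline{y_T}&&(i\in\mathrm{dom}(T)),\\
E_T&=\textstyle\bigvee_{i\in\mathrm{dom}(T)}[u_i\ne T(i)]\lor e_T,\\
H_T&=\overline{e_T}\lor\overline{y_T}.
\end{aligned}
$$

*Upper bound.* For $i=0,\dots,r$, we derive a clause $B_i$ that consists of one copy of each $t_j$ with $j>i$ and one copy of each $y_T$. All annotations have the domain $\{u_a,v_a\mid a\le i\}$. The annotation of $t_j$ is $*$ everywhere. The annotation of $y_T$ gives $u_a$ and $v_a$ the value $T(a)$ if this is defined, and $*$ otherwise. The clause $B_0$ is the axiom $B$.

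For $b\in\{0,1\}$, resolve $B_{i-1}$ with the axiom for $A_{i,b}$. The two pivot annotations have disjoint domains. This replaces $t_i$ by $[x_i\ne b]$ and extends the other annotations by $u_i=v_i=b$. For each $T$ with $T(i)=1-b$, the axiom for $K_{T,i}$ is the unit clause $\overline{y_T}^{\{v_i=b\}}$. Resolving with it removes $y_T$ and changes nothing else. Now resolve the clauses for $b=0$ and $b=1$ on $x_i$, and merge the literals that occur twice. The result is $B_i$.

Resolving the axioms for $E_T$ and $H_T$ gives the unit clause $\overline{y_T}$, annotated by $u_i=T(i)$ for $i\in\mathrm{dom}(T)$. This annotation has no $*$ and is contained in the annotation of $y_T$ in $B_r$. These unit clauses therefore remove all literals from $B_r$. The refutation has $O(r(r+|\mathcal T|))$ lines.

*Lower bound.* Consider the monotone function on variables $(q_T)_{T\in\mathcal T}$ given by

$$F(q)=1\iff\text{there is }v\in\{0,1\}^r\text{ such that }q_T=1\text{ for all }T\in\mathcal T\text{ with }T\subseteq v.$$

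Let $P(q)$ consist of the indices of all clauses $A_{i,b}$, $B$, and $K_{T,i}$, and of those $H_T$ with $q_T=1$. Take any certificate and restrict it to the five original blocks. We claim that

$$R^3(P(q))=F(q).\tag{5}$$

Let $F(q)=0$. For every $v$, there is some $T\subseteq v$ with $q_T=0$. Setting $y_T$ to true and all other variables of the last block to false satisfies all clauses of $\Psi^3[P(q)]$. This formula is thus true, and (1) gives $R^3(P(q))=0$.

Let $F(q)=1$, and let the existential player choose a witness as $x$. By Definition 1, there is a reply $u$ such that $R^2$ accepts the set $P_2$ of clauses not satisfied by $x$ and $u$.

Suppose that $u_i\ne x_i$ for some $i$. Then both $A_{i,0}$ and $A_{i,1}$ are satisfied. Setting $t_i$ and all $e_T$ to true, and the other remaining existential variables to false, satisfies all other clauses. This contradicts (1). Hence $u=x$.

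Now set $e_T$ to true exactly if $T\subseteq x$. By Definition 1, $R^3$ accepts the resulting set $P_3$. All clauses $E_T$ are satisfied, and $H_T$ remains only if $T\subseteq x$. So $P_3\subseteq P(q)$, and monotonicity proves (5).

Finally, let $s=\lfloor\sqrt N\rfloor$ and $r=s\log_2N$. Read $v$ as a list of $s$ vertices of a graph on $N$ vertices. Let $\mathcal T$ consist of all ways to fix two entries of the list, so $|\mathcal T|\le N^3$. Substitute for $q_T$ the edge variable of the two vertices, or $0$ if they coincide. Then $F$ says that the graph has a clique of size $s$. Alon and Boppana [1] proved that this function needs monotone circuits of size $2^{\Omega(\sqrt s)}$ whenever $3\le s\le\frac14(N/\log N)^{2/3}$. For large $N$ this applies, and (5) transfers the bound to $R^3$. ∎

Equation (5) uses only that $R^3$ is a monotone function, so it also limits other representations. If $\mathcal T$ consists of all ways to fix three bits, then $F$ is 3-SAT, where $q_T=0$ means that the clause excluding $T$ is present. Suppose that $R^3$ is represented by a CNF with arbitrary auxiliary variables, which is unsatisfiable on exactly the accepted sets. Then it cannot have polynomial size unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

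**Corollary 1.** *Res+Join is exponentially stronger than each of LQU⁺-resolution and IR-calc. It is incomparable with IRM-calc.*

*Proof.* The QUParity formulas have polynomial ∀Exp+Res refutations but need exponential LQU⁺-resolution refutations [8]. The KBKF-lq formulas have polynomial QU-resolution refutations [4] but need exponential refutations in IRM-calc, and hence in IR-calc [8]. Both families are easy for Res+Join by Theorems 2 and 3. The remaining direction follows from Theorems 1 and 7. ∎

The strengthening rule replaces selectors by disjunctions of selectors, which gives refinements of depth three. Our last result shows that the step to unrestricted circuits is necessary, already for Q-resolution.

**Theorem 8.** *For every monotone circuit $M$ with binary gates, there is a QBF with three blocks and a Q-resolution refutation with $O(|M|)$ lines such that, in every certificate, fixing some selectors of $R^1$ gives the function of $M$. Consequently, certificates given by circuits of bounded depth do not simulate Q-resolution with polynomial size.*

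*Proof.* Use the prefix $\exists(x_h)_h\,\forall z\,\exists(y_h)_h$, where $h$ ranges over the gates of $M$, and let $o$ be the output. There are three groups of clauses.

- The *outer* clauses state $x_o$, as well as $x_h\to x_a\land x_b$ for each gate $h=a\land b$ and $x_h\to x_a\lor x_b$ for each gate $h=a\lor b$.
- The *inner* clauses are $\mathrm{Horn}(M)$, written in the variables $y_h$, and $z\lor\overline{y_o}$.
- Each input $h$ of $M$ has a *link* $\overline{x_h}\lor y_h$.

Resolution derives $\overline{x_h}\lor y_h$ for all gates, with constantly many lines per gate. It then derives $z$, which reduces to the empty clause.

For an input vector $q$, let $P(q)$ consist of the inner clauses and the links of the true inputs. If $M(q)=1$, assigning the gate values to the $x_h$ leaves exactly $P(q)$ unsatisfied, so $R^1(P(q))=1$. If $M(q)=0$, assigning the gate values to the $y_h$ satisfies these clauses, so $R^1(P(q))=0$ by (1).

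Raz and McKenzie [24] gave functions on $N$ variables that have monotone circuits of polynomial size but need monotone formulas of size $2^{N^{\varepsilon}}$, for some $\varepsilon>0$. A circuit of size $S$ and depth $d$ unfolds to a formula with at most $S^d$ leaves. For these functions, $R^1$ therefore needs size at least $2^{N^\varepsilon/d}$ in depth $d$. ∎

## 4 Related Work

Clausal abstraction is due to Janota and Marques-Silva [18] and to Rabe and Tentrup [23]. The levelized proof format and the strengthening rule that we generalize are due to Tentrup [25]. Böhm and Beyersdorff [11] recently modeled the core procedure of CAQE without its optimizations. They showed that, for bounded alternation and with SAT calls discounted, it is simulated by Q-resolution. Their results concern the existing algorithm, while ours concern what its architecture can prove with richer refinements.

IR-calc and IRM-calc [8] unify expansion with Q-resolution and long-distance Q-resolution, respectively. Neither simulates universal resolution. Chew and Slivovsky [12] showed that extended QBF Frege p-simulates IRM-calc and LQU⁺-resolution. Res+Join does not cover IRM-calc, but it is level-ordered and has unconditional lower bounds. Theorem 6 resembles the normal form for extended QBF Frege in terms of strategy circuits and propositional proofs [7]. The OBDD systems of Mengel and Slivovsky [21] also allow orders that ignore the prefix and entailment from many premises. Theorem 5 covers neither.

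The gate constructions in our simulations build on monotone interpolation for resolution [20, 22] and for OBDDs [3]. Sequences of interpolants in which each follows from its neighbor are used in verification [15]. Beyersdorff et al. [9] proved monotone interpolation for LQU⁺-resolution and IRM-calc when the shared variables are existential and outermost, and obtained lower bounds from the clique function. Theorem 7 shows that, for IRM-calc, the analogous statement for certificates fails at an inner cut.

Monotone functions of clause selectors were used for a single cut of a propositional formula by Hrubeš and Pudlák [16] and by Fleming et al. [13]. The function $F$ in Theorem 7 is the monotone constraint satisfaction function studied by Göös and Pitassi [14]. The clauses $A_{i,b}$ adapt the equality formulas [6].

## 5 Conclusion

We have shown that a calculus can follow the quantifier prefix, communicate only about satisfied clauses, and still p-simulate both LQU⁺-resolution and IR-calc. Monotone circuits suffice as refinements for this, and circuits of bounded depth do not. With arbitrary levelings, Res+Join captures exactly the variable-by-variable circuit refinements that extended resolution can justify. IRM-calc lies beyond all monotone circuit refinements.

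These results are about proof size, and we have not implemented the calculus. Short proofs do not by themselves give short solver runs [11]. A refinement $R$ can be handed to an incremental SAT solver as the clauses $\mathrm{Horn}(R)$ together with $\overline{\mathrm{out}(R)}$, so the existing solver architecture can accommodate it. Finding heuristics that decide which derivations to join is the natural next step.

## References

1. Alon, N., Boppana, R.B.: The monotone circuit complexity of Boolean functions. Combinatorica 7 (1987)
2. Atserias, A., Galesi, N., Pudlák, P.: Monotone simulations of non-monotone proofs. J. Comput. Syst. Sci. 65 (2002)
3. Atserias, A., Kolaitis, P.G., Vardi, M.Y.: Constraint propagation as a proof system. In: CP (2004)
4. Balabanov, V., Widl, M., Jiang, J.R.: QBF resolution systems and their proof complexities. In: SAT (2014)
5. Berkowitz, S.J.: On some relationships between monotone and non-monotone circuit complexity. Tech. rep., University of Toronto (1982)
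6. Beyersdorff, O., Blinkhorn, J., Hinde, L.: Size, cost, and capacity: A semantic technique for hard random QBFs. Log. Methods Comput. Sci. 15 (2019)
7. Beyersdorff, O., Bonacina, I., Chew, L., Pich, J.: Frege systems for quantified Boolean logic. J. ACM 67 (2020)
8. Beyersdorff, O., Chew, L., Janota, M.: New resolution-based QBF calculi and their proof complexity. ACM Trans. Comput. Theory 11 (2019)
9. Beyersdorff, O., Chew, L., Mahajan, M., Shukla, A.: Feasible interpolation for QBF resolution calculi. Log. Methods Comput. Sci. 13 (2017). arXiv:1611.01328
10. Beyersdorff, O., Chew, L., Mahajan, M., Shukla, A.: Understanding cutting planes for QBFs. Inf. Comput. 262 (2018)
11. Böhm, B., Beyersdorff, O.: Towards understanding the complexity of CAQE: A proof-theoretic analysis of its core procedure. In: SAT (2026). Full version: arXiv:2611.19613
12. Chew, L., Slivovsky, F.: Towards uniform certification in QBF. Log. Methods Comput. Sci. 20 (2024). arXiv:2210.07085
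13. Fleming, N., Pankratov, D., Pitassi, T., Robere, R.: Random Θ(log n)-CNFs are hard for cutting planes. In: FOCS (2017)
14. Göös, M., Pitassi, T.: Communication lower bounds via critical block sensitivity. In: STOC (2014)
15. Henzinger, T.A., Jhala, R., Majumdar, R., McMillan, K.L.: Abstractions from proofs. In: POPL (2004)
16. Hrubeš, P., Pudlák, P.: Random formulas, monotone circuits, and interpolation. In: FOCS (2017)
17. Janota, M., Klieber, W., Marques-Silva, J., Clarke, E.M.: Solving QBF with counterexample guided refinement. Artif. Intell. 234 (2016)
18. Janota, M., Marques-Silva, J.: Solving QBF by clause selection. In: IJCAI (2015)
19. Janota, M., Marques-Silva, J.: Expansion-based QBF solving versus Q-resolution. Theor. Comput. Sci. 577 (2015)
20. Krajíček, J.: Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. J. Symb. Log. 62 (1997)
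21. Mengel, S., Slivovsky, F.: Proof complexity of symbolic QBF reasoning. In: SAT (2021). arXiv:2104.02563
22. Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symb. Log. 62 (1997)
23. Rabe, M.N., Tentrup, L.: CAQE: A certifying QBF solver. In: FMCAD (2015)
24. Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. Combinatorica 19 (1999)
25. Tentrup, L.: On expansion and resolution in CEGAR based QBF solving. In: CAV (2017). arXiv:1803.09559
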